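\documentclass[10pt,fleqn]{article}
\usepackage[a4paper,textwidth=170mm,textheight=230mm,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\jump}[1]{[\![ #1 ]\!]}
\newcommand{\V}{\bm V}
\newcommand{\U}{\bm U}
\newcommand{\Vol}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large The worst-case volume drift of a volume-controlled level-set scheme\\ between reinitializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
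The level-set method of Gong, Zhang and Zhu controls the material volume through one scalar condition on the velocity at the start of each transport interval. Its analysis covers one interval, whereas an optimization run consists of many. We determine the worst-case drift accumulated over a fixed pseudo-time, for uniformly Lipschitz velocities and without reinitialization. For piecewise linear upwind discontinuous Galerkin elements on a shape-regular mesh of size $h$, transport intervals of length at most $T$ and backward Euler steps of length at most $\tau$, the drift is $O(T+\tau^{1/2}+h^{2/3})$, uniformly in the smoothing width $\gamma$. Two-dimensional examples attain this order when $\gamma$ is at most a small multiple of $\tau^{1/2}+h^{2/3}$. In particular, the spatial exponent $2/3$ cannot be raised, however often the condition is imposed. The example for this term uses a specially chosen quasi-uniform mesh and very short steps. It creates grid-scale waves and focuses them next to the interface, where they nucleate material. The velocities in all examples satisfy the volume condition exactly, but they are constructed and do not come from a physical objective.
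\end{abstract}

\section{Introduction}

Level-set methods describe a shape as the set where a function is negative, and they move it by solving a transport equation \cite{OS}. In topology optimization the velocity is recomputed at every iteration and the amount of material is usually prescribed \cite{AJT}. Gong, Zhang and Zhu \cite{GZZ} build this requirement into the velocity by a scalar compatibility condition. They then freeze the velocity for a time $T$ and transport the level-set function with a piecewise linear upwind discontinuous Galerkin (DG) method and backward Euler steps. For one interval, exact time integration and uniformly Lipschitz velocities, they bound the error in the regularized volume by a multiple of
\begin{equation}\label{eq:GZZ}
 \gamma+(h^2+hT)^{1/3}+T(h^2+T^2)^{1/3},
\end{equation}
where $h$ is the mesh size and $\gamma$ the smoothing width \cite[Corollary 3.6]{GZZ}.

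The compatibility condition cancels the current rate of change of the volume, but it does not restore volume that has been lost. Errors therefore accumulate, and \eqref{eq:GZZ} says little about their sum. It requires each interval to start from the projection of a signed distance function. Even then, its sum over $1/T$ intervals is at least $h^{1/6}$ for every $T$, and it diverges when $T\simeq h$.

Volume errors of finite element level-set methods have been studied before. Di Pietro, Lo Forte and Parolini \cite{DLP} compared DG and stabilized continuous elements. Reusken and Loch \cite{RL} deduced a volume estimate from error bounds for streamline diffusion, and Loch \cite{Loch} proved such error bounds for upwind DG. These analyses assume smooth solutions. The velocities of \cite{GZZ} solve a second-order elliptic problem whose source is concentrated at the interface, so Lipschitz bounds are the natural hypothesis. At this regularity, order $1/2$ is known for first-order upwind schemes; see \cite{MV} and the references in \cite{SS}. Peterson \cite{Pet} showed that the $L^2$ order $3/2$ of linear DG elements for smooth solutions is sharp. A lower bound in $L^2$ does not give one for the volume, because errors of opposite sign may cancel. We know of no earlier sharp bound for the accumulated volume error of this scheme.

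Several of our tools are borrowed. The upper bound combines weighted energy estimates on the scale $h^{1/2}$ \cite{JNP,Guz,Bur} with a commutator estimate \cite{DL} and the usual smoothing argument for rough solutions \cite{BTW}. It also refines the Chebyshev argument of \cite[Lemma 3.3]{GZZ}. The main example uses three known phenomena: a strong jump penalty makes DG behave like the conforming Galerkin method \cite{CW}, nonuniform grids excite parasitic waves that travel backwards \cite{Tre}, and numerical dispersion can focus errors \cite{BTW,DSS}. The new point is that admissible velocities can produce all three in the dissipative upwind scheme, starting from a smooth signed distance function, with exactly the strength that the upper bound allows.

Our contributions, all for a fixed pseudo-time, uniformly Lipschitz velocities and no reinitialization, are the following.
\begin{itemize}
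\item With intervals of length at most $T$ and steps of length at most $\tau$, the fully discrete drift is $O(T+\tau^{1/2}+h^{2/3})$ on shape-regular meshes, uniformly in $\gamma$ (Theorem \ref{thm:upper}).
\item In two dimensions, for $\gamma\le c_0(\tau^{1/2}+h^{2/3})$, this order is attained on a family of quasi-uniform meshes (Theorem \ref{thm:lower}). The example for $h^{2/3}$ uses steps much shorter than $h$.
\item With five equal steps per interval, as in \cite{GZZ}, and $\tau\simeq\gamma\simeq h$, the worst-case drift has order exactly $h^{1/2}$ on every shape-regular mesh of a square (Corollary \ref{cor:five}).
\end{itemize}
The worst case is taken over all velocities that satisfy the Lipschitz bound, the boundary condition and the compatibility condition. These are the properties of the velocity on which \eqref{eq:GZZ} rests.

Section \ref{sec:scheme} describes the scheme. Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:lower} gives the three examples. Section \ref{sec:concl} concludes. The one-dimensional wave calculations are in the Appendix.

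\section{The volume-controlled level-set scheme}\label{sec:scheme}

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The initial level-set function $\phi_0$ is Lipschitz and satisfies the narrow-band condition
\begin{equation}\label{eq:band}
 |\{\bm x\in D:|\phi_0(\bm x)|\le r\}|\le Cr\qquad\text{for all }r>0 .
\end{equation}
This includes the signed distance data of \cite[Lemma 3.2]{GZZ}. For $0<\gamma\le1$, the material function $M_\gamma\in C^1(\mathbb R)$ is nonincreasing, equals $1$ on $(-\infty,-\gamma]$, vanishes on $[\gamma,\infty)$, and satisfies $|M_\gamma'|\le1/\gamma$.

\subsection{Finite element discretization}

Let $\mathcal T_h$ be a conforming shape-regular simplicial mesh with element diameters $h_K\le2h\le1$; the factor $2$ is only a convenience. Let $U_h$ be the space of discontinuous piecewise linear functions, $\Pi_h$ the $L^2$ projection onto $U_h$, and $I_h$ the continuous nodal interpolant. A \emph{discrete velocity} is a continuous piecewise linear field $\V$ with $\V\cdot\bm n=0$ on $\partial D$.

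At a point of an interior face $e$, let $\xi^-$ and $\xi^+$ be the upstream and downstream traces, and put $\jump\xi=\xi^+-\xi^-$. The upwind form is
\begin{equation}\label{eq:B}
\begin{aligned}
 B(\V;\xi,v)&=\sum_K\int_K(\V\cdot\nabla\xi)v+\sum_e\int_e|\V\cdot\bm n|\jump\xi v^+\\
 &=-\sum_K\int_K\xi\,\nabla\cdot(v\V)-\sum_e\int_e|\V\cdot\bm n|\,\xi^-\jump v .
\end{aligned}
\end{equation}
Define $A(\V):U_h\to U_h$ by $(A(\V)\xi,v)=B(\V;\xi,v)$. For a Lipschitz weight $\varpi$, integration by parts gives
\begin{equation}\label{eq:energy}
 B(\V;\xi,\varpi\xi)=-\frac12\int_D\nabla\cdot(\varpi\V)\,\xi^2+\frac12\sum_e\int_e|\V\cdot\bm n|\,\varpi\jump\xi^2 .
\end{equation}

\subsection{Admissible runs}

Fix a velocity bound $L$ and a pseudo-time horizon $S$, and let $0<\tau\le T\le1$.

\begin{definition}
A \emph{run} consists of times $0=t_0<\dots<t_N\le S$ with $\tau_n=t_{n+1}-t_n\le\tau$, discrete velocities $\V^n$ whose maximum norms and Lipschitz constants are at most $L$, and the iterates
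\begin{equation}\label{eq:scheme}
 \phi_h^0=\Pi_h\phi_0,\qquad \phi_h^{n+1}+\tau_nA(\V^n)\phi_h^{n+1}=\phi_h^n .
\end{equation}
The run is \emph{admissible} if its steps are grouped into transport intervals of length at most $T$, the velocity is fixed on each interval, and at the first index $m$ of each interval
\begin{equation}\label{eq:compat}
 \int_DM_\gamma(\phi_h^m)\,\nabla\cdot\V^m=0 .
\end{equation}
Its \emph{drift} is $|\Vol^N-\Vol^0|$, where $\Vol^n=\int_DM_\gamma(\phi_h^n)$.
\end{definition}

Equations \eqref{eq:scheme} and \eqref{eq:compat} are the transport step and the discrete compatibility condition of \cite[Section 3]{GZZ}. Constants $C,c>0$ depend only on $D$, $\phi_0$, $L$, $S$ and shape regularity. Throughout, $\tau$ is smaller than such a constant. By \eqref{eq:energy} with $\varpi=1$, the scheme is then solvable and
\begin{equation}\label{eq:stab}
 \|(I+\tau_nA(\V^n))^{-1}\xi\|\le(1+C\tau_n)\|\xi\| .
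\end{equation}

\section{Regularized-volume error over a run}\label{sec:upper}

Consider any run; condition \eqref{eq:compat} is not needed until Theorem \ref{thm:upper}. Extend $\phi_0$ and the $\V^n$ to bounded Lipschitz functions on $\mathbb R^d$. The flow $X^n$ of $\V^n$ preserves $\overline D$, because $\bm 1_D$ is a stationary weak solution of the corresponding transport equation. Put $\V(t)=\V^n$ on $[t_n,t_{n+1})$, and let $\phi$ solve $\partial_t\phi+\V\cdot\nabla\phi=0$ with $\phi(0)=\phi_0$. The flow of $\V$ is uniformly bi-Lipschitz. Hence $\phi$ is Lipschitz in $(t,\bm x)$ and $\phi(t)$ satisfies \eqref{eq:band}, both with uniform constants.

We also use the time-discrete solution, defined by $\phi^0=\phi_0$ and
\[
 \phi^{n+1}+\tau_n\V^n\cdot\nabla\phi^{n+1}=\phi^n,
 \qquad\text{that is,}\qquad
 \phi^{n+1}(\bm x)=\int_0^\infty e^{-r}\phi^n\big(X^n(-\tau_nr,\bm x)\big)\,dr .
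\]
Each step multiplies the Lipschitz constant by at most $(1-L\tau_n)^{-1}$, so the $\phi^n$ are uniformly Lipschitz. The formula also gives a maximum principle. For any Lipschitz functions $\psi^n$,
\begin{equation}\label{eq:max}
 \|\phi^n-\psi^n\|_{L^\infty(D)}\le\|\phi_0-\psi^0\|_{L^\infty(D)}
 +\sum_{i<n}\tau_i\Big\|\frac{\psi^{i+1}-\psi^i}{\tau_i}+\V^i\cdot\nabla\psi^{i+1}\Big\|_{L^\infty(D)} .
\end{equation}
We call the expression inside the last norm the residual of $(\psi^n)$.

A subscript $\ell$ denotes spatial convolution with a standard mollifier $k_\ell$ of radius $\ell$. If $u$ has Lipschitz constant at most $C$, then
\begin{equation}\label{eq:moll}
 |u_\ell-u|\le C\ell,\qquad |\nabla^2u_\ell|\le C/\ell,\qquad
 |\V\cdot\nabla u_\ell-(\V\cdot\nabla u)_\ell|\le C\ell .
\end{equation}
The last difference equals $\int k_\ell(\bm x-\bm y)(\V(\bm x)-\V(\bm y))\cdot\nabla u(\bm y)\,d\bm y$. In particular,
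\begin{equation}\label{eq:moll2}
 |\partial_t\phi_\ell+\V\cdot\nabla\phi_\ell|\le C\ell,\qquad|\nabla\partial_t\phi_\ell|\le C/\ell .
\end{equation}
Thus $\psi^n=\phi_\ell(t_n)$ has residual at most $C(\ell+\tau/\ell)$. Choosing $\ell=\tau^{1/2}$ in \eqref{eq:max} yields
\begin{equation}\label{eq:time}
 \|\phi^n-\phi(t_n)\|_{L^\infty(D)}\le C\tau^{1/2}.
\end{equation}

\begin{lemma}[Level-set error near the interface]\label{lem:local}
For every run, every $n$ and every $\lambda>0$,
\[
 \int_{D\cap\{|\phi(t_n)|\le\lambda\}}|\phi_h^n-\phi^n|^2\le Ch^{3/2}\big(\lambda+(h+\tau)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
We may assume $\lambda^2\ge h+\tau$. Set $\varpi=1/\cosh(\phi_\lambda/\lambda)$ and $\varpi^n=\varpi(t_n)$. This weight is comparable to $e^{-|\phi|/\lambda}$, so the narrow-band condition gives $\int_D\varpi\le C\lambda$. By \eqref{eq:moll2},
\[
 |\nabla\varpi|+|\partial_t\varpi|\le C\varpi/\lambda,\qquad
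 |\nabla\partial_t\varpi|\le C\varpi/\lambda^2,\qquad
 |\partial_t\varpi+\V\cdot\nabla\varpi|\le C\varpi .
\]
Hence $\varpi$ varies by a bounded factor on each set $K\times[t_n,t_{n+1}]$, and
\begin{equation}\label{eq:weight}
 |\varpi^{n+1}-\varpi^n+\tau_n\V^n\cdot\nabla\varpi^n|\le C\tau_n(1+\tau/\lambda^2)\varpi^{n+1}\le C\tau_n\varpi^{n+1}.
\end{equation}

Let $\ell=h^{3/4}$, $\xi^n=\phi_h^n-\Pi_h\phi^n_\ell$ and $\mathcal E_n=\int_D\varpi^n(\xi^n)^2$. Then $|\xi^0|\le C\ell$, so $\mathcal E_0\le C\ell^2\lambda$. Fix $n$, and write $\xi=\xi^{n+1}$, $\rho=\Pi_h\phi_\ell^{n+1}-\phi_\ell^{n+1}$ and $B=B(\V^n;\cdot,\cdot)$. Mollifying the equation for $\phi^{n+1}$ and subtracting it from \eqref{eq:scheme}, we obtain
\begin{equation}\label{eq:erreq}
 (\xi-\xi^n,v)+\tau_nB(\xi,v)=-\tau_nB(\rho,v)-\tau_n(r,v)\qquad\text{for all }v\in U_h .
\end{equation}
By \eqref{eq:moll}, $|r|\le C\ell$, and $|\rho|\le Ch_K^2/\ell$ on $K$.

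Take $v=\Pi_h(\varpi^n\xi)=\varpi^n\xi-\eta$. If $\varpi_K$ is a value of $\varpi^n$ in $K$, then $\eta=(I-\Pi_h)((\varpi^n-\varpi_K)\xi)$ on $K$. Thus $|\eta|\le C(h_K/\lambda)\varpi_K\|\xi\|_{L^\infty(K)}$. Since $h\le\lambda^2$ and $h^3/\ell^2=\ell^2$, inverse estimates give
\[
 \sum_K\int_{\partial K}\frac{\eta^2}{\varpi^n}\le C\mathcal E_{n+1},\qquad
 \sum_K\int_{\partial K}\varpi^n\rho^2\le C\ell^2\lambda .
\]
Both $\V^n\cdot\nabla\xi$ and $\nabla\cdot(v\V^n)$ are linear on each element, so they are orthogonal to $\eta$ and $\rho$. Only face terms remain in the first form of \eqref{eq:B} for $B(\xi,\eta)$ and in the second form for $B(\rho,v)$. With $J=\sum_e\int_e|\V^n\cdot\bm n|\varpi^n\jump\xi^2$, the Cauchy--Schwarz inequality yields
\[
 |B(\xi,\eta)|\le CJ^{1/2}\mathcal E_{n+1}^{1/2},\qquad
 |B(\rho,v)|+|(r,v)|\le C\ell\lambda^{1/2}\big(J^{1/2}+\mathcal E_{n+1}^{1/2}\big).
\]
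On the other hand, $(\xi-\xi^n)\xi\ge\frac12\xi^2-\frac12(\xi^n)^2$, \eqref{eq:energy} and \eqref{eq:weight} imply
\[
 (\xi-\xi^n,\varpi^n\xi)+\tau_nB(\xi,\varpi^n\xi)\ge\tfrac12(1-C\tau_n)\mathcal E_{n+1}-\tfrac12\mathcal E_n+\tfrac12\tau_nJ .
\]
Insert these bounds in \eqref{eq:erreq} and absorb $J$ by Young's inequality. We get $(1-C\tau_n)\mathcal E_{n+1}\le\mathcal E_n+C\tau_n\ell^2\lambda$, and hence $\mathcal E_n\le C\ell^2\lambda$. The claim follows because $\varpi^n\ge c$ where $|\phi(t_n)|\le\lambda$, and $|\Pi_h\phi_\ell^n-\phi^n|\le C\ell$.
\end{proof}

Put $r_h=h^{1/2}(h+\tau)^{1/6}$. By Young's inequality,
\begin{equation}\label{eq:rh}
 h^{2/3}\le r_h\le h^{2/3}+\alpha^2\tau^{1/2}+\alpha^{-1}h^{3/4}\qquad\text{for all }\alpha>0 .
\end{equation}

\begin{lemma}[Material error]\label{lem:material}
Suppose that $\psi$ satisfies \eqref{eq:band} and $\|\psi-\phi^n\|_{L^\infty(D)}\le\delta$. Then
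\[
 \|M_\gamma(\phi_h^n)-M_\gamma(\psi)\|_{L^1(D)}\le C(\delta+r_h),
\]
where $C$ also depends on the narrow-band constant of $\psi$.
\end{lemma}

\begin{proof}
Let $\varrho=\delta+r_h$. By \eqref{eq:time}, $|\psi|\le\lambda$ implies $|\phi(t_n)|\le\lambda+\delta+C\tau^{1/2}$. Since $h^{3/2}\le r_h^2$, Lemma \ref{lem:local} gives, for $\lambda\ge\varrho$,
\begin{equation}\label{eq:shell}
 \int_{\{|\psi|\le\lambda\}}|\phi_h^n-\psi|^2\le C\big(\delta^2\lambda+h^{3/2}(\lambda+\delta)+r_h^3\big)\le C\varrho^2\lambda .
\end{equation}
Set $\lambda_j=2^j\max\{\varrho,2\gamma\}$ for $j\ge0$. Where $\lambda_j<|\psi|\le\lambda_{j+1}$, the two material values can differ only if $|\phi_h^n-\psi|\ge\lambda_j/2$. By \eqref{eq:shell}, this happens on a set of measure at most $C\varrho^2/\lambda_j$. These measures sum to at most $C\varrho$.

It remains to treat $\{|\psi|\le\lambda_0\}$. If $\lambda_0=\varrho$, this set has measure at most $C\varrho$. If $\lambda_0=2\gamma$, then $|M_\gamma'|\le1/\gamma$ and \eqref{eq:shell} bound its contribution by $C\gamma^{-1}\gamma^{1/2}(\varrho^2\gamma)^{1/2}=C\varrho$.
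\end{proof}

\begin{theorem}[Accumulated drift]\label{thm:upper}
Let $\phi_0$ be Lipschitz and satisfy \eqref{eq:band}, and let $0<\gamma\le1$. Every run satisfies
\begin{equation}\label{eq:L1}
 \|M_\gamma(\phi_h^n)-M_\gamma(\phi(t_n))\|_{L^1(D)}\le C\big(\tau^{1/2}+h^{2/3}\big),\qquad 0\le n\le N .
\end{equation}
Every admissible run satisfies
\begin{equation}\label{eq:upper}
 |\Vol^n-\Vol^0|\le C\big(T+\tau^{1/2}+h^{2/3}\big),\qquad 0\le n\le N .
\end{equation}
\end{theorem}

\begin{proof}
Estimate \eqref{eq:L1} follows from Lemma \ref{lem:material} with $\psi=\phi(t_n)$, together with \eqref{eq:time} and \eqref{eq:rh}. On an interval starting at $t_m$, integration by parts and \eqref{eq:compat} give
\[
 \frac d{dt}\int_DM_\gamma(\phi(t))=\int_D\big[M_\gamma(\phi(t))-M_\gamma(\phi_h^m)\big]\nabla\cdot\V^m .
\]
The narrow-band condition implies $\|\partial_tM_\gamma(\phi)\|_{L^1(D)}\le C$. By \eqref{eq:L1} at $t_m$, the right-hand side is therefore at most $C(T+\tau^{1/2}+h^{2/3})$ in modulus. Integrate over $[0,t_n]$ and apply \eqref{eq:L1} at both ends.
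\end{proof}

\section{Examples attaining the bound}\label{sec:lower}

Set $D=(-10,10)^2$, with coordinates $(x,y)$, $D'=[-8,8]^2$ and $S=4$. Let $\Omega_0\subset(-4,4)\times(-4,0)$ be a smooth convex domain whose boundary contains $[-3,3]\times\{0\}$. Choose $\phi_0\in C^\infty(\mathbb R^2)$ negative in $\Omega_0$, positive outside $\overline\Omega_0$, equal to the signed distance near $\partial\Omega_0$, and equal to $1$ outside $(-5,5)^2$. Then $\phi_0=y$ near $[-2,2]\times\{0\}$. Fix three cutoff functions with values in $[0,1]$:
\[
 \zeta\in C_c^\infty(D),\ \ \zeta=1\text{ on }[-9,9]^2;\qquad
 \chi\in C_c^\infty(-2,2),\ \ \chi=1\text{ on }[-1,1];\qquad
 F\in C_c^\infty(3,7),\ \ F=1\text{ on }[4,6].
\]
The argument of $\chi$ is always $x$. The bound $L$ is a fixed, sufficiently large constant.

In each example we prescribe a \emph{nominal} velocity $\U$ on every transport interval and correct it so that \eqref{eq:compat} holds exactly. Let $\bm Z=I_h(\zeta x)\bm e_1$, so that $\nabla\cdot\bm Z=1$ on $D'$. The velocity actually used is
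\begin{equation}\label{eq:mu}
 \V^m=\U+\mu_m\bm Z,\qquad
 \mu_m=-\frac{\int_DM_\gamma(\phi_h^m)\nabla\cdot\U}{\int_DM_\gamma(\phi_h^m)\nabla\cdot\bm Z}.
\end{equation}
We show by induction that the denominator is positive and $\mu_m$ is bounded. At each step of the induction, the results of Section \ref{sec:upper} apply to the part of the run already constructed.

\subsection{Drift caused by freezing the velocity}

\begin{proposition}\label{prop:T}
Let $h$, $\gamma$ and $T$ be sufficiently small. On every shape-regular mesh there is an admissible run with $\Vol^N-\Vol^0\ge cT-C(\tau^{1/2}+h^{2/3})$.
\end{proposition}

\begin{proof}
Take $\U=I_h(\zeta\,(30+x^2/2))\bm e_1$ and put $\delta=\tau^{1/2}+h^{2/3}$. Fix $S_0\in(0,1]$ so that no point moves farther than $1$ in time $S_0$ when all $|\mu_m|\le7$. Use $\lfloor S_0/T\rfloor$ intervals of length $T$. While $|\mu_m|\le7$, the function $M_\gamma(\phi(t))$ is supported in $[-6,6]^2$ and has integral at least $c$. By \eqref{eq:L1}, the two integrals in \eqref{eq:mu} equal $\int xM_\gamma(\phi(t_m))+O(\delta)$ and $\int M_\gamma(\phi(t_m))+O(\delta)$. So the bound $|\mu_m|\le7$ persists.

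On an interval starting at $t_m$, let $g(t)=\int(x+\mu_m)M_\gamma(\phi(t))$. Then $|g(t_m)|\le C\delta$. On $D'$ we have $\V^m\cdot\bm e_1\ge5$ and $\nabla\cdot\V^m=x+\mu_m+O(h)$. Hence
\[
 g'(t)=\int M_\gamma(\phi)\big(\V^m\cdot\bm e_1+(x+\mu_m)\nabla\cdot\V^m\big)\ge c,
 \qquad
 \frac d{dt}\int M_\gamma(\phi)=g(t)+O(h)\ge c(t-t_m)-C\delta .
\]
Integrate over all intervals and use \eqref{eq:L1}.
\end{proof}

\subsection{Drift caused by time stepping}

Here a small bump is raised in the level-set function outside the body. The body is then translated, and the diffusion of backward Euler spreads the bump across the interface.

\begin{proposition}\label{prop:tau}
Let $h$ and $\tau$ be sufficiently small, and let $\gamma\le\tau^{1/2}$. On every shape-regular mesh there is an admissible run with all steps equal to $\tau$ and $\Vol^0-\Vol^N\ge c\tau^{1/2}-Ch^{2/3}$. The intervals may consist of one step each or, if $5\tau\le T$, of five steps each.
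\end{proposition}

\begin{proof}
Put $\ell=\tau^{1/2}$. We may assume $h\le\ell$, since otherwise the zero velocity suffices. Let $f(y)=\alpha\ell F(y/\ell)$ with a small $\alpha>0$, and let $N_0=5\lceil1/(5\tau)\rceil$ and $\bar t=N_0\tau$. Use $\U=-I_h(\chi f)\bm e_2$ for $N_0$ steps, and then $\U=(I_h\zeta)\bm e_2$ for $N_0$ steps. For $0\le n\le N_0$, define
\[
 \psi^n=\phi_0+n\tau\chi f,\qquad
 \psi^{N_0+n}=\phi_0(x,y-n\tau)+\bar t\chi f_n,\qquad f_n(y)=\mathbb E\,f(y-\Sigma_n),
\]
where $\Sigma_n$ is a sum of $n$ independent exponential random variables with mean $\tau$. Note that $f_{n+1}+\tau f_{n+1}'=f_n$.

With the nominal velocity, the residual in \eqref{eq:max} is $O(\alpha^2\ell+h)$ in the first half. It is $O(\tau)$ in the second half, because $\U=\bm e_2$ on $D'$, and $|\partial_y\psi^{N_0+n}|\le C\,\mathbb P(\Sigma_n\ge7)\le C\tau$ outside $D'$. The correction adds at most $C|\mu_m|$.

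Each $\psi^n$ is within $C\alpha$, in $C^1$, of a translate of $\phi_0$, for which $0$ is a regular value. For small $\alpha$, it therefore satisfies \eqref{eq:band} uniformly. Moreover, $\psi^m\ge\ell\ge\gamma$ wherever $\nabla\cdot\U\ne0$, and $\int M_\gamma(\psi^m)\nabla\cdot\bm Z\ge|\Omega_0|/2$. Put $\delta_n=\max_{i\le n}\|\phi^i-\psi^i\|_{L^\infty(D)}$. As long as $\delta_m$ is small, Lemma \ref{lem:material} gives $|\mu_m|\le C(\delta_m+r_h)\le1$. Then \eqref{eq:max} and Gronwall's inequality yield
\[
 \delta_n\le C(\alpha^2\ell+\tau+r_h)+C\tau\sum_{i<n}\delta_i,
 \qquad\text{and so}\qquad \delta_n\le C(\alpha^2\ell+\tau+r_h).
\]
This closes the induction.

By the central limit theorem, $f_{N_0}(\bar t+\ell Y)/(\alpha\ell)$ converges, locally uniformly in $Y$ as $\tau\to0$, to the convolution of $F$ with the standard Gaussian. Hence $f_{N_0}(y)\ge c\alpha\ell$ for $|y-\bar t|\le2\ell$, and $f_{N_0}\ge0$ everywhere. For $0\le b\le\ell$ we have $\int_{-2\ell}^{2\ell}[M_\gamma(y)-M_\gamma(y+b)]\,dy=b$. It follows that $\int M_\gamma(\psi^{2N_0})\le\int M_\gamma(\phi_0)-c\alpha\ell$. Lemma \ref{lem:material} now gives
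\[
 \Vol^0-\Vol^{2N_0}\ge c\alpha\ell-C(\alpha^2\ell+\tau+r_h),
\]
with constants independent of $\alpha$. Use \eqref{eq:rh} and fix $\alpha$ small enough.
\end{proof}

\subsection{Drift caused by the spatial discretization}

\begin{proposition}\label{prop:h}
There are $c>0$ and a quasi-uniform family of meshes $\mathcal T_h$, with $1/h$ a sufficiently large integer, such that the following holds. For all $\gamma\le ch^{2/3}$ and all $0<\tau\le T$, there is an admissible run with $\Vol^N-\Vol^0\ge ch^{2/3}$.
\end{proposition}

Lemma \ref{lem:local} suggests what the example must do. An error of height $h^{3/4}$ has to be created on a strip of width $h^{1/2}$. A fixed fraction of its $L^2$ norm must then be compressed into a strip of width $h^{2/3}$, where the height becomes $h^{2/3}$. We do this in four stages. Stage I imprints a ripple outside the body. Stage II carries the ripple across a modulated part of the mesh, where it excites a sawtooth wave by resonance. Stage III scatters the sawtooth into a converging wave packet. In Stage IV the packet focuses just outside the body.

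\paragraph{Scales and mesh.}
Let $\eps\in(0,1/4)$. In this subsection and in the Appendix, $C$ and $c_*$ do not depend on $\eps$. Estimates hold for $h\le h_0(\eps)$, and $o(\cdot)$ refers to $h\to0$ with $\eps$ fixed. Set
\[
 W=\eps^8h^{1/2},\qquad \kappa=\eps^{-2}h^{-3/4},\qquad a=\eps^{20}h^{3/4},\qquad E=aW^{1/2}=\eps^{24}h .
\]
These are the scales of the width, wavenumber, height and $L^2$ norm of the ripple. Define the focal width $w$ by $12w^{3/2}=\eps^7E$, so that $w$ is a constant multiple of $h^{2/3}$, and put $t_*=1-w/W$. Then
\begin{equation}\label{eq:scales}
 Wh\kappa^2=\eps^4,\quad a\kappa=\eps^{18},\quad E/W^2=\eps^8,\quad
 h\kappa\to0,\quad W\kappa\to\infty,\quad a=o(w),\quad w=o(W).
\end{equation}
The ripple and the mesh modulation are
\[
 f(y)=aF(y/W)\cos(3\kappa y),\qquad g(y)=\tfrac12F(y/W)\cos(4\kappa y).
\]
The mesh lines are $x_i=ih$, $y_j=jh$ for even $j$, and $y_j=jh+hg(jh)$ for odd $j$. Cut each rectangle along its rising diagonal. The row heights lie in $[h/2,3h/2]$, so the meshes are quasi-uniform, uniformly in $\eps$.

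Let $\mathcal S$ be the space of continuous piecewise linear functions of $y$ with nodes $y_j$. Its hat functions are $\varphi_j$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R)$. We measure one-dimensional Galerkin residuals by
\[
 |\rho|_*^2=h^{-1}\sum_j\langle\rho,\varphi_j\rangle^2 .
\]
The next lemma is proved in the Appendix. In it, $s$ is the ripple together with its sawtooth, $z$ is the converging packet, and $\vartheta$ is the scattering velocity.

\begin{lemma}[Grid waves]\label{lem:waves}
There are $s\in C^1([0,2];\mathcal S)$, $z\in C^1([0,t_*];\mathcal S)$ and $\vartheta\in\mathcal S$, supported in $|y|\le10W$, with the following properties.
\begin{itemize}
\item[(a)] The function $s(0)$ interpolates $f$. At all times,
\begin{gather*}
 \|s\|_\infty\le Ca,\qquad\|z\|\le\eps^7E,\qquad\|\partial_ts\|+\|\partial_tz\|\le CWE/h,\\
 |\partial_ts+W\partial_ys|_*+|\partial_tz+W\partial_yz|_*\le C\eps^8E .
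\end{gather*}
\item[(b)] The support of $\vartheta$ lies in $[3W/2,5W/2]$, $\|\vartheta\|_\infty\le C\eps h$, and $|z(0)+\vartheta\,\partial_ys(1)|_*\le C\eps^8E$.
\item[(c)] We have $z(t_*)=o(w)$ uniformly for $|y-2W|\ge w/2$. Moreover, $z(t_*)\le-3w$ on a set $Y_*\subset\{|y-2W|\le w/2\}$ of length at least $c_*w$, where $c_*>0$.
\end{itemize}
\end{lemma}

\paragraph{The averaged equation.}
These waves approximately solve the nondissipative Galerkin equations, and upwinding alone would damp them. We prevent this by shaking the body back and forth. Let $\bm R=(I_h\zeta)(\bm e_1-\bm e_2)$ and $P=A(\bm R)+A(-\bm R)$. The transport terms cancel, and \eqref{eq:B} gives
\[
 (P\xi,v)=\sum_e\int_e|\bm R\cdot\bm n|\jump\xi\jump v .
\]
Thus $P$ vanishes on continuous functions. Every edge in $D'$ is horizontal, vertical or rising, so $|\bm R\cdot\bm n|\ge1$ there. We consider
\begin{equation}\label{eq:avg}
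 \partial_t\bar\phi+A(\U)\bar\phi+P\bar\phi=0,\qquad\bar\phi(0)=\Pi_h\phi_0 .
\end{equation}
The table defines $\U$ and an approximate solution $u$ on four consecutive stages. In each row, $t$ is the time since the start of the stage, and $\Phi_\beta=I_h[\phi_0(x,y-\beta)]$.
\begin{center}
\begin{tabular}{lcll}
\toprule
Stage & Duration & $\U$ & $u$\\
\midrule
I & $1$ & $-I_h(\chi f)\bm e_2$ & $\Phi_0+tI_h(\chi f)$\\
II & $1$ & $W(I_h\zeta)\bm e_2$ & $\Phi_{Wt}+I_h(\chi s(t))$\\
III & $1$ & $I_h(\chi\vartheta)\bm e_2$ & $\Phi_W+I_h(\chi s(1))+tI_h(\chi^2z(0))$\\
IV & $t_*$ & $W(I_h\zeta)\bm e_2$ & $\Phi_{W+Wt}+I_h(\chi s(1+t))+I_h(\chi^2z(t))$\\
\bottomrule
\end{tabular}
\end{center}
The function $u$ is continuous in space and time. The fields $\U$ are bounded in $W^{1,\infty}$ independently of $\eps$ and $h$.

\begin{lemma}[Accuracy of the approximate solution]\label{lem:avg}
Throughout the four stages, $\|\bar\phi-u\|\le C\eps^8E$.
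\end{lemma}

\begin{proof}
Let $\tilde\chi$ denote $\chi$ or $\chi^2$. For $\sigma\in\mathcal S$, freezing $\tilde\chi$ on each triangle gives
\begin{equation}\label{eq:cut}
 \|I_h(\tilde\chi\sigma)-\tilde\chi\sigma\|\le Ch\|\sigma\|,\qquad
 \|\partial_yI_h(\tilde\chi\sigma)-\tilde\chi\partial_y\sigma\|\le C\|\sigma\| ,
\end{equation}
and the same bounds hold in the maximum norm. We claim that for $\rho\in L^2(\mathbb R)$ supported in $|y|\le1$ and $\xi\in U_h$,
\begin{equation}\label{eq:key}
 |(\tilde\chi\rho,\xi)|\le C\big(|\rho|_*+h^{1/2}\|\rho\|\big)\big(\|\xi\|+(P\xi,\xi)^{1/2}\big).
\end{equation}
Let $\varphi_{ij}$ be the two-dimensional hat functions, let $\xi_{ij}$ be the average of the values of $\xi$ at $(x_i,y_j)$, and put $\xi^c=\sum\xi_{ij}\varphi_{ij}$. Then $h^2\sum\xi_{ij}^2\le C\|\xi\|^2$. Differences between the values of $\xi$ at a vertex are sums of jumps. This gives the standard estimate $\|\xi-\xi^c\|^2_{L^2((-3,3)^2)}\le Ch(P\xi,\xi)$ \cite{KP}, which bounds $(\tilde\chi\rho,\xi-\xi^c)$ as required.

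The mesh is $h$-periodic in $x$ and $\sum_i\varphi_{ij}=\varphi_j$, so $\int\varphi_{ij}\,dx=h\varphi_j$ for interior vertices. Therefore
\[
 (\tilde\chi\rho,\xi^c)=h\sum_{i,j}\tilde\chi(x_i)\xi_{ij}\langle\rho,\varphi_j\rangle
 +\sum_{i,j}\xi_{ij}\big((\tilde\chi-\tilde\chi(x_i))\rho,\varphi_{ij}\big).
\]
The two sums are at most $C|\rho|_*\|\xi\|$ and $Ch\|\rho\|\|\xi\|$ in modulus. This proves \eqref{eq:key}.

We next estimate $\mathcal R=\partial_tu+\U\cdot\nabla u$ in each stage.

\emph{Stage I.} On the support of $\U$ we have $\Phi_0=y$. Hence $\mathcal R=-tI_h(\chi f)\,\partial_yI_h(\chi f)$, and $\|\mathcal R\|\le Ca\kappa E\le C\eps^8E$.

\emph{Stages II and IV.} Here $\U=W\bm e_2$ on the support of $\nabla u$. The term $\Phi_\beta$ contributes $O(Wh)=o(E)$. By \eqref{eq:cut} and Lemma \ref{lem:waves}(a), each other term contributes $\tilde\chi\rho$, up to an $L^2$ error $O(WE)=o(E)$. Here $\rho$ is $\partial_ts+W\partial_ys$ or $\partial_tz+W\partial_yz$. In both cases
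\[
 |\rho|_*+h^{1/2}\|\rho\|\le C\eps^8E+CWh^{-1/2}E\le C\eps^8E .
\]

\emph{Stage III.} We have
\[
 \mathcal R=I_h(\chi^2z(0))+I_h(\chi\vartheta)\,\partial_yI_h(\chi s(1))
 +I_h(\chi\vartheta)\big[1+t\,\partial_yI_h(\chi^2z(0))\big].
\]
The last term has norm at most $ChW^{1/2}+C\eps\|z(0)\|\le C\eps^8E$. By \eqref{eq:cut}, the first two terms sum to $\chi^2\rho$, up to an $L^2$ error $O(hE)$, where $\rho=z(0)+\vartheta\partial_ys(1)$. Lemma \ref{lem:waves}(b) gives $\|\rho\|\le CE$ and $|\rho|_*\le C\eps^8E$.

Now let $\xi=\bar\phi-u$. Since $u$ is continuous, $Pu=0$ and $A(\U)u=\Pi_h(\U\cdot\nabla u)$. By \eqref{eq:energy}, \eqref{eq:key} and the estimates above,
\[
 \frac12\frac d{dt}\|\xi\|^2+(P\xi,\xi)\le C\|\xi\|^2+|(\mathcal R,\xi)|
 \le C\|\xi\|^2+C\eps^8E\big(\|\xi\|+(P\xi,\xi)^{1/2}\big).
\]
As $\|\xi(0)\|\le Ch^2$, the inequalities of Young and Gronwall finish the proof.
\end{proof}

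\begin{proof}[Proof of Proposition \ref{prop:h}]
Assume $\gamma\le\eps^{2/3}w$.

\emph{Step 1: the nominal run.} Divide each stage into $3\nu$ equal steps, and let each step be a transport interval. Use the nominal velocities $3\U$, $3\bm R$, $-3\bm R$ cyclically. Denote the nominal velocity of step $n$ by $\U^n$, and let $\tilde\phi^n$ solve \eqref{eq:scheme} with these velocities. For fixed $h$, a cycle of three steps of length $\Delta t$ acts on $U_h$ as
\[
 I-3\Delta t\,(A(\U)+P)+O(\Delta t^2).
\]
This is a consistent one-step method for the finite-dimensional linear system \eqref{eq:avg}, so $\max_n\|\tilde\phi^n-\bar\phi(t_n)\|\to0$ as $\nu\to\infty$. Fix $\nu$ so large that all steps are at most $\tau$ and, by Lemma \ref{lem:avg},
\begin{equation}\label{eq:nominal}
 \|\tilde\phi^n-u(t_n)\|\le C\eps^8E .
\end{equation}

\emph{Step 2: the compatibility condition.} Let $\phi_h^n$ be the run with the corrected velocities \eqref{eq:mu}. Write $\psi^n=\phi_0(x,y-\beta_n)$, where $\beta_n$ is the shift in the table at time $t_n$. By \eqref{eq:nominal}, $\tilde\phi^n$ is within $CE$, in $L^2$, of both $\psi^n$ and $I_h\psi^n$.

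Put $d^n=\phi_h^n-\tilde\phi^n$, and suppose inductively that $\|d^i\|\le E$ for $i\le n$. Then
\[
 |\{|\phi_h^n-\psi^n|\ge W/4\}|\le CE^2/W^2=C\eps^8E .
\]
We have $\psi^n\ge W/2$ wherever $\nabla\cdot\U^n\ne0$ or $\nabla\cdot\bm Z\ne1$, and $\gamma\le W/4$. So the numerator in \eqref{eq:mu} is $O(\eps^8E)$ and the denominator is at least $|\Omega_0|/2$. Hence $|\mu_n|\le C\eps^8E$.

By \eqref{eq:B} and inverse estimates, $\|(A(\V^n)-A(\U^n))\xi\|$ is at most $C|\mu_n|h^{-1}\|\xi\|$ for all $\xi\in U_h$. It is at most $C|\mu_n|\|\nabla\xi\|$ if $\xi$ is continuous. Apply the first bound to $\tilde\phi^{n+1}-I_h\psi^{n+1}$ and the second to $I_h\psi^{n+1}$. Since $E\le h$ and
\[
 (I+\tau_nA(\V^n))d^{n+1}=d^n-\tau_n\big(A(\V^n)-A(\U^n)\big)\tilde\phi^{n+1},
\]
estimate \eqref{eq:stab} gives $\|d^{n+1}\|\le(1+C\tau_n)\|d^n\|+C\tau_n\eps^8E$. Thus $\|d^{n+1}\|\le C\eps^8E\le E$ for small $\eps$, which closes the induction. The corrected run is admissible, and
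\begin{equation}\label{eq:final}
 \|\phi_h^N-u(t_N)\|\le C\eps^8E\le C\eps w^{3/2}.
\end{equation}

\emph{Step 3: the volume.} The final shift is $2W-w$, and $u(t_N)=\psi^N+\chi^2z(t_*)+o(w)$ uniformly. On the strip $|x|\le2$, $|y-2W|\le w/2$ we have $w/2\le\psi^N\le3w/2$. By Lemma \ref{lem:waves}(c), $u(t_N)=\psi^N+o(w)$ off this strip, and $u(t_N)\le-w$ on $[-1,1]\times Y_*$. Therefore $u(t_N)\le-2\eps^{2/3}w$ on the two disjoint sets
\[
 \{\psi^N\le-3\eps^{2/3}w\}\qquad\text{and}\qquad[-1,1]\times Y_* .
\]
By \eqref{eq:final}, $|\phi_h^N-u(t_N)|\le\eps^{2/3}w$ outside a set of measure at most $C\eps^{2/3}w$. Apart from that set, $M_\gamma(\phi_h^N)=1$ on both sets above. Using \eqref{eq:band}, we obtain
\[
 \Vol^N\ge|\Omega_0|+2c_*w-C\eps^{2/3}w,\qquad
 \Vol^0\le|\{\phi_0\le\gamma+Ch\}|\le|\Omega_0|+C\eps^{2/3}w .
\]
Fix $\eps$ small enough. Then $\Vol^N-\Vol^0\ge c_*w$, which is a positive constant times $h^{2/3}$.
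\end{proof}

\subsection{The worst-case order}

\begin{theorem}[Sharpness]\label{thm:lower}
Take $D$, $\phi_0$, $L$ and $S$ as in this section, and the meshes of Proposition \ref{prop:h}. Let $\mathcal D$ be the supremum of the drift over all admissible runs. There is $c_0>0$ such that, if $h\le c_0$, $0<\tau\le T\le c_0$ and $\gamma\le c_0(\tau^{1/2}+h^{2/3})$, then
\[
 c\big(T+\tau^{1/2}+h^{2/3}\big)\le\mathcal D\le C\big(T+\tau^{1/2}+h^{2/3}\big).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Fix a large constant $K\ge1$, and then take $c_0$ small. If $\tau^{1/2}\ge Kh^{2/3}$, then $\gamma\le\tau^{1/2}$, and Proposition \ref{prop:tau} gives $\mathcal D\ge c\tau^{1/2}$. Otherwise $\gamma\le c_0(K+1)h^{2/3}$, and Proposition \ref{prop:h} gives $\mathcal D\ge ch^{2/3}$. In both cases $\tau^{1/2}+h^{2/3}\le C\mathcal D$. Proposition \ref{prop:T} then yields $T\le C\mathcal D$.
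\end{proof}

\begin{corollary}[Five steps per interval]\label{cor:five}
Take $D$, $\phi_0$, $L$ and $S$ as above, and any shape-regular family of meshes. Suppose that $\tau/h$ and $\gamma/h$ lie between fixed positive constants. For small $h$, the supremum of the drift over admissible runs with five steps of length $\tau$ per interval lies between two positive constant multiples of $h^{1/2}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} and Proposition \ref{prop:tau} with $T=5\tau$.
\end{proof}

\begin{remark}[Exact time integration]
For the semi-discrete scheme analyzed in \cite{GZZ}, both theorems hold with the term $\tau^{1/2}$ deleted. Indeed, \eqref{eq:L1} does not use \eqref{eq:compat}, so we may let $\tau\to0$ in it with the velocities fixed. The proofs of \eqref{eq:upper} and Proposition \ref{prop:T} use the scheme only through \eqref{eq:L1}. In the proof of Proposition \ref{prop:h}, replace resolvents by exponentials and the recursion for $d^n$ by Duhamel's formula. Thus the bound $h^{2/3}$, which \eqref{eq:GZZ} gives for one interval when $T\simeq\gamma\simeq h$, holds for an entire run with intervals of length at most $h$. For such runs it is optimal.
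\end{remark}

\section{Conclusion}\label{sec:concl}

Over a fixed pseudo-time without reinitialization, and for uniformly Lipschitz compatible velocities, the scheme of \cite{GZZ} changes the regularized volume by $O(T+\tau^{1/2}+h^{2/3})$. Planar examples show that no term can be improved when the smoothing layer is thin. For $\tau\simeq h$ the worst case is set by backward Euler. Exact time integration and more frequent velocity updates remove two of the terms, but the spatial term remains.

The example for the spatial term has a very small constant and needs a special mesh and very short steps. It limits what can be proved under these hypotheses and does not predict the drift in a typical computation. We have not determined the best spatial exponent on uniform meshes, for intervals of length at least $h$, or for the descent directions of a particular objective.

\appendix
\section{Derivation of the grid waves}

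We prove Lemma \ref{lem:waves}. Write $h_+=y_{j+1}-y_j$ and $h_-=y_j-y_{j-1}$. For $\sigma\in\mathcal S$ with nodal values $\sigma_j$,
\begin{equation}\label{eq:mass}
 \langle\sigma,\varphi_j\rangle=\frac{h_-}6(\sigma_{j-1}+2\sigma_j)+\frac{h_+}6(2\sigma_j+\sigma_{j+1}),\qquad
 \langle\partial_y\sigma,\varphi_j\rangle=\frac{\sigma_{j+1}-\sigma_{j-1}}2 .
\end{equation}
All functions below involve at most $CW/h$ nodes. A bound $|\langle\rho,\varphi_j\rangle|\le\delta ha$ for all $j$ therefore implies $|\rho|_*\le C\delta E$.

\paragraph{The ripple and the sawtooth.}
Let $p(t,y)=f(y-Wt)$, and let $q$ solve
\begin{equation}\label{eq:q}
 \partial_tq-3W\partial_yq=-Wh\,g\,\partial_y^2p,\qquad q(0,\cdot)=0 .
\end{equation}
Define $s(t)$ by the nodal values $p(t,y_j)+(-1)^jq(t,y_j)$. Each $y$-derivative of $p$ or $g$ costs at most a factor $C\kappa$. Integrating \eqref{eq:q} along characteristics and using \eqref{eq:scales}, we get, for $0\le t\le2$,
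\[
 |\partial_y^iq|\le C\eps^4a\kappa^i\quad(i\le2),\qquad
 |\partial_y^i\partial_tq|\le C\eps^4aW\kappa^{i+1}\quad(i\le1).
\]
Also, $p$ is supported in $[3W,9W]$ and $q$ in $[-3W,7W]$. This gives the stated bounds for $s$ and $\partial_ts$.

The definition of the mesh implies
\[
 h_++h_-=2h+O(h^2\kappa),\qquad h_+^2-h_-^2=4(-1)^jh^2g(y_j)+O(h^3\kappa).
\]
Expand \eqref{eq:mass} at $y_j$, using $\partial_tp=-W\partial_yp$. The contribution of $p$ to $\langle\partial_ts+W\partial_ys,\varphi_j\rangle$ is
\[
 W\Big(\frac14-\frac16\Big)(h_+^2-h_-^2)\partial_y^2p+O(Wh^3\kappa^3a)
 =(-1)^j\frac h3\,Wh\,g\,\partial_y^2p+o(ha).
\]
The contribution of $q$ is
\[
 (-1)^j\frac h3\big(\partial_tq-3W\partial_yq\big)+O(Wh^2\kappa^2\eps^4a).
\]
The leading terms cancel by \eqref{eq:q}, and the remainder is at most $C\eps^8ha$. This proves (a) for $s$.

We also need the sawtooth at time $1$. With $Y=y/W$, equation \eqref{eq:q} gives
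\[
 \frac{q(1,y)}{\eps^4a}=\frac92\int_0^1F(Y+3-3t)F(Y+3-4t)\cos\big(4\kappa W(Y+3-3t)\big)\cos\big(3\kappa W(Y+3-4t)\big)\,dt+o(1).
\]
The difference of the two phases is $\kappa(y+3W)$, which does not depend on $t$. Their sum has $t$-derivative $-24\kappa W$, so its contribution is $o(1)$ after an integration by parts. Hence, uniformly in $y$,
\begin{equation}\label{eq:saw}
 q(1,y)=\eps^4a\big[Q(Y)\,\mathsf c(y)+o(1)\big],\qquad
 Q(Y)=\frac94\int_0^1F(Y+3-3t)F(Y+3-4t)\,dt,
\end{equation}
where $\mathsf c(y)=\cos(\kappa(y+3W))$. For $3/2\le Y\le5/2$ and $0\le t\le1/8$, both factors $F$ equal $1$. Thus $Q\ge1/4$ on $[3/2,5/2]$.

\paragraph{The converging packet.}
The mesh is uniform for $y\le3W-2h$. There the Galerkin equations have the dispersion relation
\[
 \omega(\theta)=\frac{3\sin\theta}{2+\cos\theta},\qquad
 \omega'(\theta)=\frac{3(1+2\cos\theta)}{(2+\cos\theta)^2},\qquad
 \omega''(\theta)=-\frac{6\sin\theta\,(1-\cos\theta)}{(2+\cos\theta)^3}.
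\]
Choose a compact interval $I\subset(0,\pi)$ around $2\pi/3$ on which $|\omega'|\le1/4$. For a smooth $b$ supported in $I$, set
\[
 G_b(r,\eta)=\operatorname{Re}\int b(\theta)e^{\mathrm i(\eta\theta+r\omega(\theta))}\,d\theta .
\]
For $r\ge1$ and real $\eta$, with constants depending on $b$,
\begin{equation}\label{eq:G}
 \sum_{j\in\mathbb Z}G_b(r,j+\eta)^2=\pi\int|b|^2,\qquad
 |G_b(r,\eta)|\le Cr^{-1/2},\qquad
 |G_b(r,\eta)|\le C|\eta|^{-10}\ \text{ if }|\eta|\ge r/3 .
\end{equation}
The first statement is Parseval's identity. The second is van der Corput's lemma \cite[Chapter VIII, \S1.2]{Ste}: if $|\Psi''|\ge\lambda$ on $I$, then $|\int be^{\mathrm i\Psi}|\le C\lambda^{-1/2}\|b'\|_{L^1}$. The third follows by repeated integration by parts, since $|\eta+r\omega'|\ge|\eta|/4$.

Fix $b$ with $\pi\int|b|^2=1$. Define $z(t)$ by the nodal values
\[
 z_j(t)=\eps^7Eh^{-1/2}\,G_b\Big(\frac{(1-t)W}h,\ j-\frac{2W}h\Big)\qquad\text{if }|y_j-2W|\le\frac{2W}5,
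\]
and $z_j=0$ otherwise. By \eqref{eq:mass} and the formula for $\omega$, the residual $\langle\partial_tz+W\partial_yz,\varphi_j\rangle$ vanishes except at the nodes next to the two cutoffs. There it is $o(ha)$, by the last bound in \eqref{eq:G} applied to $b$ and $\mathrm i\omega b$. On a uniform mesh, $\frac h3\sum z_j^2\le\|z\|^2\le h\sum z_j^2$. Parseval's identity then gives the bounds for $z$ and $\partial_tz$, and (a) is proved.

At time $t_*$ we have $r=w/h$. Recall that $\eps^7E=12w^{3/2}$. By \eqref{eq:G}, $z(t_*)=o(w)$ for $|y-2W|\ge w/2$, and
\[
 \|z(t_*)\|_\infty\le Cw,\qquad\int_{|y-2W|\le w/2}z(t_*)^2\,dy\ge(48-o(1))w^3 .
\]
Replacing $b$ by $-b$ if necessary, we may assume that the negative part of $z(t_*)$ contributes at least $20w^3$ to this integral. The points where $-3w<z(t_*)\le0$ contribute at most $9w^3$. Hence $z(t_*)\le-3w$ on a subset of length at least $11w/C^2$. This proves (c).

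\paragraph{The scattering velocity.}
Define $k_j$ like $z_j(0)$, but with $b$ replaced by $3\mathrm ib/(2\omega)$. By \eqref{eq:G}, $|k_j|+|z_j(0)|\le C\eps^7a$. Since $\frac{2\mathrm i\sin\theta}3\cdot\frac{3\mathrm i}{2\omega}=-\frac{2+\cos\theta}3$,
\begin{equation}\label{eq:k}
 \frac h3(k_{j+1}-k_{j-1})=-\langle z(0),\varphi_j\rangle+o(ha),
\end{equation}
where the error comes from the cutoffs. On $[3W/2,5W/2]$, introduce a regularized reciprocal of $q(1,\cdot)$,
\[
 \varrho(y)=\frac{\mathsf c(y)}{\eps^4a\,Q(y/W)\max\{\mathsf c(y)^2,\eps^4\}} .
\]
Then $|\varrho|\le4\eps^{-6}/a$, and $\varrho$ changes by $o(1/a)$ between adjacent nodes. Let $\vartheta_j=(-1)^jhk_j\varrho(y_j)$ at the nodes in this interval, and $\vartheta_j=0$ elsewhere. The function $\vartheta$ has the stated support, and $\|\vartheta\|_\infty\le C\eps h$.

At these nodes, $\partial_ys(1)=\pm2(-1)^jq(1,y_j)/h+O(a\kappa)$, with the plus sign on $(y_{j-1},y_j)$ and the minus sign on $(y_j,y_{j+1})$. Together with \eqref{eq:k}, this gives
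\[
 \langle\vartheta\,\partial_ys(1),\varphi_j\rangle
 =-\frac{(-1)^j}3q(1,y_j)(\vartheta_{j+1}-\vartheta_{j-1})+o(ha)
 =-q(1,y_j)\varrho(y_j)\langle z(0),\varphi_j\rangle+o(ha).
\]
By \eqref{eq:saw}, $|1-q(1,y_j)\varrho(y_j)|$ is at most $2$, and it is $o(1)$ unless $|\mathsf c(y_j)|<\eps^2$. Since $h\kappa\to0$ and $W\kappa\to\infty$, there are at most $C\eps^2W/h$ such exceptional nodes. Therefore
\[
 |z(0)+\vartheta\,\partial_ys(1)|_*^2\le Ch^{-1}\,\frac{\eps^2W}h\,(\eps^7ha)^2+o(E^2)\le C\eps^{16}E^2 ,
\]
which proves (b). \qed

\begin{thebibliography}{99}\small
\bibitem{OS} S. Osher and J. A. Sethian, Fronts propagating with curvature-dependent speed: algorithms based on Hamilton--Jacobi formulations, \emph{J. Comput. Phys.} 79 (1988), 12--49.
\bibitem{AJT} G. Allaire, F. Jouve and A.-M. Toader, Structural optimization using sensitivity analysis and a level-set method, \emph{J. Comput. Phys.} 194 (2004), 363--393.
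\bibitem{GZZ} W. Gong, Z. Zhang and S. Zhu, A volume-controlled level-set method for topology optimization, arXiv:2610.12922 (2026).
\bibitem{DLP} D. A. Di Pietro, S. Lo Forte and N. Parolini, Mass preserving finite element implementations of the level set method, \emph{Appl. Numer. Math.} 56 (2006), 1179--1195.
\bibitem{RL} A. Reusken and E. Loch, On the accuracy of the level set SUPG method for approximating interfaces, IGPM Report 319, RWTH Aachen (2011).
\bibitem{Loch} E. Loch, Analysis of a discontinuous Galerkin method applied to the level set equation, IGPM Report 354, RWTH Aachen (2012).
\bibitem{MV} B. Merlet and J. Vovelle, Error estimate for the finite volume scheme applied to the advection equation, arXiv:math/0509274 (2005).
\bibitem{SS} A. Schlichting and C. Seis, Analysis of the implicit upwind finite volume scheme with rough coefficients, arXiv:1702.02534 (2017).
\bibitem{Pet} T. E. Peterson, A note on the convergence of the discontinuous Galerkin method for a scalar hyperbolic equation, \emph{SIAM J. Numer. Anal.} 28 (1991), 133--140.
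\bibitem{JNP} C. Johnson, U. N\"avert and J. Pitk\"aranta, Finite element methods for linear hyperbolic problems, \emph{Comput. Methods Appl. Mech. Engrg.} 45 (1984), 285--312.
\bibitem{Guz} J. Guzm\'an, Local analysis of discontinuous Galerkin methods applied to singularly perturbed problems, \emph{J. Numer. Math.} 14 (2006), 41--56.
\bibitem{Bur} E. Burman, Weighted error estimates for transient transport problems discretized using continuous finite elements with interior penalty stabilization on the gradient jumps, arXiv:2104.06880 (2021).
\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.
\bibitem{BTW} P. Brenner, V. Thom\'ee and L. B. Wahlbin, \emph{Besov Spaces and Applications to Difference Methods for Initial Value Problems}, Lecture Notes in Math. 434, Springer, 1975.
\bibitem{CW} J. Chan and T. Warburton, On the penalty stabilization mechanism for upwind discontinuous Galerkin formulations of first order hyperbolic systems, arXiv:1611.00102 (2016).
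\bibitem{Tre} L. N. Trefethen, Group velocity in finite difference schemes, \emph{SIAM Rev.} 24 (1982), 113--136.
\bibitem{DSS} C. David, P. Sagaut and T. Sengupta, A linear dispersive mechanism for numerical error growth: spurious caustics, \emph{Eur. J. Mech. B Fluids} 28 (2009), 146--151.
\bibitem{KP} O. A. Karakashian and F. Pascal, A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems, \emph{SIAM J. Numer. Anal.} 41 (2003), 2374--2399.
\bibitem{Ste} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.
\end{thebibliography}

\end{document}
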